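# Detection Limits for Dynamic Gene Coexpression When Only a Few Genes Are Jointly Normal

Claude

*Autonomous unpublished manuscript*

## Abstract

The local connectivity test of Kim and Nicolae pools $K$ target genes to decide whether their correlations with a hub gene change with a covariate. It is derived for jointly normal expression levels, although its pairwise statistics and their covariances involve at most the hub and two targets. We determine how small an effect can be detected from $N$ subjects by any test that holds its level whenever the hub and every $m$ targets are jointly normal with constant covariance. The alternatives are jointly normal, with correlations linear in a bounded continuous covariate and targets conditionally independent given the hub. For fixed error probabilities and $K=N^\kappa$ with $\kappa>2$, the smallest detectable root mean square slope has order $1/N$ for $m=1$, order $1/(N\sqrt{\log N})$ for $m=2,3$, and order $N^{-1/2}K^{-1/4}$ for $m\ge4$. For $\kappa\le2$ the last rate holds for every $m$. The main construction is a null distribution, exactly normal on the hub and any three targets, that is close in total variation to an alternative in which every correlation with the hub changes. The matching tests hold their level in finite samples for any number of targets.

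## 1. Introduction

A transcription factor may regulate thousands of genes. If a covariate such as genetic ancestry modifies this regulation, the change in any one correlation can be too small to see, and it is natural to combine evidence over the targets. Liquid association (Li, 2002) treats one gene pair at a time, and Zhou (2017) gives covariance tests for gene sets. Kim and Nicolae (2021) derive a score statistic for each hub–target pair and add these statistics to test the local connectivity of the hub. They leave two directions open: calibration when there are more genes than subjects, and validity without normality.

Consider the following question: how much can be gained by adding targets, and how much of the gain rests on normality? For normal data with independent coordinates, $K$ coordinates reduce the detectable effect from $N^{-1/2}$ to $N^{-1/2}K^{-1/4}$ (Baraud, 2002; see Ramdas et al., 2016, for cross-covariances). The calculations of Kim and Nicolae, however, use far less than joint normality. Each pairwise statistic involves the hub and one target. For fixed $K$, the limiting law of the sum is determined by a matrix whose entries involve the hub and two targets. One might therefore hope for a test that assumes only this much and still attains the normal rate.

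We show that no such test exists when the targets are numerous, and we identify the assumption that is needed. Suppose the level must hold whenever the hub and every $m$ targets are jointly normal with constant covariance. Measure power against normal alternatives with conditionally independent targets and correlations linear in a bounded continuous covariate. For fixed error probabilities and $K=N^\kappa$, the smallest detectable root mean square slope has the following order.

| Jointly normal under the null | $0<\kappa\le2$ | $\kappa>2$ |
|---|---|---|
| Hub and any one target | $N^{-1/2}K^{-1/4}$ | $1/N$ |
| Hub and any two targets, or any three | $N^{-1/2}K^{-1/4}$ | $1/(N\sqrt{\log N})$ |
| Hub and any four or more targets | $N^{-1/2}K^{-1/4}$ | $N^{-1/2}K^{-1/4}$ |

Thus normality of the hub with four targets at a time gives the same rate as normality of all the genes. With three targets at a time, polynomial growth of $K$ beyond $N^2$ gains only a logarithmic factor.

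Several earlier ideas are related to ours. Hiding an effect behind a rare event goes back to Bahadur and Savage (1956), and Wang, Oliveira and Gouleakis (2026) obtain detection floors from truncation under moment conditions. In our problem the rare event must also restore many normal marginals exactly. Chi (2007) showed that the bounded likelihood ratio of a $t$ statistic forces a sample size inversely proportional to the effect in multiple testing. Our first bound is a counterpart that applies to every test based on the whole data matrix. The contrast between three-wise and four-wise independence is familiar from the fourth moment method (Berger, 1997), and triplewise independence does not imply the central limit theorem (see Boglioni Beaulieu, Lafaye de Micheaux and Ouimet, 2021). Those results concern sums, whereas a testing bound requires the entire vector to resemble the alternative. Finally, our tests use an inner product statistic (Chen and Qin, 2010) in the split form of Kim and Ramdas (2020). Blanchard and Fermanian (2021) give finite-sample tests of this type for Gaussian and for bounded vectors. To our knowledge, the dependence of the detection limit on $m$ has not been determined before.

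Section 2 states the model, the two constructions and the matching tests. Section 3 evaluates the first bound at the sample size of the GTEx analysis. Proofs are in the appendices.

## 2. Methods

### 2.1. Model and hypotheses

Gene $0$ is the hub and genes $1,\dots,K$ are its targets. We observe $N$ independent and identically distributed subjects with

$$
y_{ik}=\boldsymbol z_i^\top\boldsymbol\beta_k+u_{ik},\qquad k=0,\dots,K. \tag{2.1}
$$

The covariates $(x_i,\boldsymbol z_i)\in[-1,1]\times\mathbb R^R$ have a fixed distribution under which $x_i$ has no atoms. The coefficients $\boldsymbol\beta_k$ are unknown. We omit $i$ when describing one subject.

A distribution belongs to the null hypothesis $\mathcal H_m$ if there is a positive definite matrix $\Sigma$, not depending on the covariates, such that

$$
(u_0,\boldsymbol u_S)\mid x,\boldsymbol z\ \sim\ \mathcal N(\boldsymbol 0,\Sigma_{\{0\}\cup S})
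\quad\text{for every set $S$ of at most $m$ targets.} \tag{2.2}
$$

These hypotheses decrease with $m$, and $m\ge K$ gives joint normality. The pairwise calculation of Kim and Nicolae uses $\mathcal H_1$, and their calculation for the sum uses $\mathcal H_2$.

Our alternatives lie in their jointly normal model:

$$
u_0=\sigma_0g,\qquad
u_k=\sigma_k\Big\{\rho_k(x)g+\sqrt{1-\rho_k(x)^2}\,e_k\Big\},\qquad
\rho_k(x)=\alpha_{0k}+\alpha_kx. \tag{2.3}
$$

Here $g\sim\mathcal N(0,1)$, $\boldsymbol e\sim\mathcal N(\boldsymbol 0,\Gamma)$ and the covariates are independent, and $\Gamma$ is a correlation matrix. The scales $\sigma_k>0$ are unknown, and $|\alpha_{0k}|+|\alpha_k|\le\bar\rho$ for a fixed $\bar\rho\in[1/2,1)$. The effect size is $(K^{-1}\sum_k\alpha_k^2)^{1/2}$.

Let $\mathcal A(\epsilon)$ be the set of alternatives with $\Gamma=I$ and effect size at least $\epsilon$. For $\epsilon\le1/2$, let $Q_\epsilon$ be its member with $\boldsymbol\beta_k=\boldsymbol 0$, $\sigma_k=1$ and $\rho_k(x)=\epsilon x$ for all $k$.

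Fix $\gamma\in(0,1/4]$. The *detection limit* $\epsilon_m$ is the infimum of those $\epsilon$ for which some test has size at most $\gamma$ on $\mathcal H_m$ and power at least $1-\gamma$ throughout $\mathcal A(\epsilon)$. It is nonincreasing in $m$. Unless stated otherwise, the constants $c,C,N_0$ and those implicit in $\asymp$ depend only on $\gamma$, $\bar\rho$ and the covariate distribution.

### 2.2. Lower bound when two genes are jointly normal

We begin with $\mathcal H_1$. The following bound allows any functions $\rho_k$ and any dependence among the targets.

**Proposition 1.** *Let $Q$ be a distribution under which each $(u_0,u_k)$ is, given the covariates, centered bivariate normal with constant positive variances and correlation $\rho_k(x)$. Suppose that $|\rho_k(x)|\le r<1$ and $|\rho_k(x)-c_k|\le\delta$ for all $k$ and $x$, where the $c_k$ are constants. Then some $P\in\mathcal H_1$ satisfies $Q\le e^{\delta/(1-r)}P$ as measures for one subject. Consequently, for all $N$ and $K$, every test of size at most $\gamma$ on $\mathcal H_1$ has power at $Q$ at most*

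$$
\gamma\exp\{N\delta/(1-r)\}. \tag{2.4}
$$

The number of targets does not appear in (2.4). The proof, in Appendix A, inflates the variances slightly and corrects all hub–target marginals on one rare event.

### 2.3. Lower bound when four genes are jointly normal

That construction does not control the joint distribution of two targets. The next one makes the hub and any three targets exactly normal, at a logarithmic cost. We write $\mathrm{TV}$ for total variation distance.

**Proposition 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\eta\le1/3$ and $\ell=\log(K/\eta)$. If $\eta\ell^2\le c_0$ and $0<\epsilon\le\eta/\sqrt\ell$, then some $P\in\mathcal H_3$ satisfies, for one subject,*

$$
\mathrm{TV}(P,Q_\epsilon)\le C_0\eta. \tag{2.5}
$$

Under this $P$, any three pairwise score statistics have exactly the joint law that they have under a jointly normal null. Yet when $N\eta$ is small, the full data set is nearly indistinguishable from one in which all $K$ correlations with the hub change.

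The construction is in Appendix B. It writes an equicorrelated normal law as a mixture of product measures. Each component density $f$ is then replaced by $f_*+\xi(f-f_*)$, where $f_*$ approximates the alternative and $\xi$ is a random scalar that is usually zero. Three-dimensional marginals depend on only three moments of $\xi$, and these can be matched. The device stops at three because $E\xi^2=E\xi^3=E\xi^4=1$ forces $\xi=1$. The next section shows that every other construction must stop there too.

### 2.4. Tests for local connectivity

We first remove the means and the baseline correlations. Divide the subjects into blocks of size $2R+2$. Within a block, let $Z$ be the matrix with rows $\boldsymbol z_i^\top$, let $X=\operatorname{diag}(x_i)$, and let $\boldsymbol y_k$ be the expression vector of gene $k$. Let $\Pi$ project onto the orthogonal complement of the columns of $(Z,XZ,\boldsymbol y_0)$. Define

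$$
\boldsymbol v=\frac{\Pi X\boldsymbol y_0}{\|\Pi X\boldsymbol y_0\|},\qquad
Y_k=\boldsymbol v^\top\boldsymbol y_k\quad(k=1,\dots,K). \tag{2.6}
$$

Thus $Y_k$ is a positive multiple of the fitted coefficient of the covariate-by-hub interaction for target $k$.

Let $n=\lfloor N/(4R+4)\rfloor-3$ and assume $n\ge1$. Set six blocks aside, and let $\hat\tau_k^2$ be the sum of their values of $Y_k^2$. For each remaining block define $\boldsymbol W\in\mathbb R^K$ by

$$
W_k=\frac{\operatorname{sign}(Y_k)}{\sqrt K}\quad(m\le3),\qquad
W_k=\frac{Y_k}{\hat\tau_k\sqrt K}\quad(m\ge4).
$$

Two disjoint groups of $n$ blocks give $\boldsymbol W_1,\dots,\boldsymbol W_n$ and $\boldsymbol W'_1,\dots,\boldsymbol W'_n$. Put

$$
U=\sum_{i,j=1}^n\langle\boldsymbol W_i,\boldsymbol W_j'\rangle,\qquad
V=\Big(\sum_{i,j=1}^n\langle\boldsymbol W_i,\boldsymbol W_j'\rangle^2\Big)^{1/2}.
$$

For $m=2,3$ we also use the sign correlations $\hat c_{kl}=Kn^{-1}\sum_iW_{ik}W_{il}$, through

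$$
\hat\Delta=\frac{n^2}{K^2}\sum_{k,l=1}^K\hat c_{kl}^{\,6}+\frac1n.
$$

The test rejects when

$$
U>A(V+B_m),\qquad
B_m=\begin{cases}1,&m=1,\\ 1/\log(e+1/\hat\Delta),&m=2,3,\\ 0,&m\ge4.\end{cases} \tag{2.7}
$$

The term $V$ measures the variability seen in the sample. The term $B_m$ allows for rare events that the sample has missed.

**Proposition 3.** *There is a constant $A$, depending only on $\gamma$, for which the following statements hold.*

*(a) For all $n,K,m\ge1$, the test (2.7) has size at most $\gamma$ on $\mathcal H_m$.*

*(b) Let $N\ge N_0$. Consider an alternative (2.3) with effect size $\epsilon$ and any $\Gamma$, and put $K_*=K^2/\sum_{k,l}\Gamma_{kl}^2$. The power is at least $1-\gamma$ whenever*

$$
\epsilon^2\ge C\left(\frac1{N\sqrt{K_*}}+\frac{b_m}{N^2}\right), \tag{2.8}
$$

*where $b_1=1$, $\ b_2=b_3=1/\log\{e+\min(N,K_*/N^2)\}$, and $b_m=0$ for $m\ge4$.*

Part (a) is proved in Appendix C and part (b) in Appendix D. Neither part requires sparsity or low rank of the covariance matrix.

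### 2.5. Detection limits

The constructions and the tests together give the main result.

**Proposition 4.** *In the setting of Section 2.1, let $N\ge N_0$ and $\epsilon_*=N^{-1/2}K^{-1/4}$.*

*(a) For every $K$, $\ \epsilon_1\asymp\epsilon_*+1/N$.*

*(b) If $m\in\{2,3\}$ and $\log K\le\sqrt N$, then*

$$
c\left(\epsilon_*+\frac1{N\sqrt{\log(NK)}}\right)\le\epsilon_m\le
C\left(\epsilon_*+\frac1{N\sqrt{\log\{e+\min(N,K/N^2)\}}}\right).
$$

*(c) For every $K$ and every $m\ge4$, $\ \epsilon_m\asymp\epsilon_*$.*

*In particular, for $K=\lceil N^\kappa\rceil$ with fixed $\kappa>0$ and $N\to\infty$, the detection limits have the orders tabulated in Section 1, with constants that may also depend on $\kappa$.*

The proof is in Appendix E.

## 3. Application to the GTEx Design

Kim and Nicolae examined 848 transcription factors in 71 subjects. Take the Bonferroni level $\gamma=0.05/848$, and suppose that every hub–target correlation stays in $[-\delta,\delta]$ over the range of ancestry. Proposition 1, with $c_k=0$ and $r=\delta$, gives the following bounds for every test valid on $\mathcal H_1$ and any number of targets.

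| $\delta$ | Power with $N=71$ | Subjects needed for 80% power |
|---|---|---|
| 0.05 | at most 0.003 | at least 181 |
| 0.10 | at most 0.16 | at least 86 |

These values are evaluations of (2.4), and no data were reanalyzed. They concern weak effects spread over many targets. They do not bear on the large pairwise effects reported in that study.

## 4. Discussion

Normality of small sets of genes is enough to calibrate a pooled test for fixed $K$. For large $K$, the size of those sets also governs what pooling can achieve. Under the assumptions of Section 2.1, the hub with four targets is the smallest such set that preserves the normal rate for every $K$.

The results have some limitations. First, the tests were built to establish rates. We have not optimized $A$, and they will be very conservative at the GTEx sample size. Second, for $m=2,3$ the bounds in Proposition 4 need not match when $K=N^{2+o(1)}$ or when $K$ grows faster than every power of $N$. Third, the size guarantee for $m\ge2$ assumes that the covariances among targets are constant under the null. The local null of Kim and Nicolae allows them to vary, although their limiting distribution is computed from a single covariance matrix. Our lower bounds remain valid for that larger null, and the test for $m=1$ places no restriction on these covariances.

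The lower bounds do not conflict with the exactness of permutation tests. Exactness holds when the entire expression vector is independent of the covariate. In Proposition 2 the covariate affects the joint behavior of larger groups of targets, while no mean or covariance depends on it. A test that detects effects below our limits must therefore also reject, too often, some distributions in which coexpression is constant.

## Appendix A. Construction for one target at a time

We prove Proposition 1. If $\delta=0$, take $P=Q$. Otherwise, rescale so that all variances are one, put $M=e^{\delta/(1-r)}$, and condition on the covariates. Let $q_k$ and $p_k$ be the centered normal densities with covariance matrices

$$
\begin{pmatrix}1&\rho_k(x)\\ \rho_k(x)&1\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}1+\delta&c_k\\ c_k&1+\delta\end{pmatrix}.
$$

Since $d=c_k-\rho_k(x)$ satisfies $|d|\le\delta$, the second matrix minus the first is positive semidefinite. The density ratio is therefore largest at the origin, and

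$$
\frac{q_k}{p_k}\le
\left\{\Big(1+\frac{\delta+d}{1+\rho_k(x)}\Big)\Big(1+\frac{\delta-d}{1-\rho_k(x)}\Big)\right\}^{1/2}\le M.
$$

Hence $h_k=(Mp_k-q_k)/(M-1)$ is a probability density. Its hub marginal is the same for all $k$. Draw $u_0$ from this marginal, and then draw each $u_k$ independently from its conditional law under $h_k$. Call the resulting distribution $H$, and set

$$
P=M^{-1}Q+(1-M^{-1})H.
$$

Under $P$ the pair $(u_0,u_k)$ has density $p_k$, whatever the covariates. The $K$ pair covariance matrices extend to a positive definite $\Sigma$, for example that of a normal law with targets independent given the hub. Thus $P\in\mathcal H_1$ and $Q\le MP$. It follows that $Q^{\otimes N}\le M^NP^{\otimes N}$, which gives (2.4). ∎

## Appendix B. Construction for three targets at a time

We prove Proposition 2. All constants in this appendix are absolute.

**Lemma 1.** *If $M\ge2$ and $|a|\le1/(4M)$, there is a random variable $\xi$ with*

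$$
E\xi=a,\qquad E\xi^2=E\xi^3=1,\qquad|\xi|\le2M,\qquad\Pr(\xi\ne0)\le M^{-2}.
$$

*Proof.* The numbers $v_1=(8aM-2/M)/3$ and $v_2=(4/M-4aM)/3$ lie in $[-1,1]$. Give mass $(1\pm v_1)/(4M^2)$ to $\pm M$, mass $(1\pm v_2)/(16M^2)$ to $\pm2M$, and the remaining mass to zero. The first three moments are $(2v_1+v_2)/(4M)=a$, $1$, and $M(v_1+2v_2)/2=1$. The nonzero values have total mass $5/(8M^2)$. ∎

Under $P$ we take $\boldsymbol\beta_k=\boldsymbol 0$ and let $u_0=g$ be standard normal and independent of the covariates, as under $Q_\epsilon$. It remains to specify the conditional law $P_{x,g}$ of the targets. Note that $\ell>1$ and $Ke^{-\ell}=\eta$. We take $c_0$ small enough for the inequalities below.

**Two mixtures.** Put $w=\eta/\ell$, $F_t=\mathcal N(t,1-w)$ and $\pi=\mathcal N(0,w)$. Then

$$
P_0=\int F_t^{\otimes K}\,\pi(dt)=\mathcal N\big(\boldsymbol 0,(1-w)I+w\boldsymbol 1\boldsymbol 1^\top\big).
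$$

We will give every $P_{x,g}$ the same marginals of dimension at most three as $P_0$. Any three targets are then normal and independent of the hub and the covariates, so $P\in\mathcal H_3$.

If $|g|>2\sqrt\ell$, set $P_{x,g}=P_0$. This event has probability at most $2e^{-2\ell}\le2\eta$. From now on assume $|g|\le2\sqrt\ell$.

Write $\rho=\epsilon x$ and $\theta=\rho/\sqrt w$, so that $\theta^2\le\eta$. Under $Q_\epsilon$ the targets have conditional law $F^{\otimes K}$, where

$$
F=\mathcal N(\rho g,1-\rho^2)=\int F_t\,\pi'(dt),\qquad\pi'=\mathcal N(\rho g,w-\rho^2).
$$

Let $a(t)=1-(d\pi'/d\pi)(t)$. With $\zeta=t/\sqrt w$,

$$
1-a(t)=(1-\theta^2)^{-1/2}\exp\left\{\frac{2\theta g\zeta-\theta^2(g^2+\zeta^2)}{2(1-\theta^2)}\right\}. \tag{B.1}
$$

As a function of $(g,\zeta)\in\mathbb R^2$, this is the density of a standard normal pair with correlation $\theta$ relative to an independent pair. Averaging over all $g$ therefore gives

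$$
E_g\int a^2\,d\pi=\frac{\theta^2}{1-\theta^2}\le2\eta. \tag{B.2}
$$

**Truncation.** Let $J=[-3\sqrt\eta,3\sqrt\eta]$, which corresponds to $|\zeta|\le3\sqrt\ell$. Let $T=3\sqrt\ell$ and $\mathcal I=[-T,T]$. Normal tail bounds and (B.1) give

$$
\max\Big\{\pi(J^c),\ \pi'(J^c),\ \sup_{t\in J}F_t(\mathcal I^c)\Big\}\le2e^{-2\ell},
\qquad\sup_J|a|\le C\sqrt\eta\,\ell. \tag{B.3}
$$

Let $f_t$ be the density of $F_t$ conditioned on $\mathcal I$, let $\pi'_J$ be $\pi'$ conditioned on $J$, and put $f_*=\int f_s\,\pi_J'(ds)$. We identify densities with their measures. By (B.3), $\mathrm{TV}(f_*,F)\le4e^{-2\ell}$, so

$$
\mathrm{TV}(f_*^{\otimes K},F^{\otimes K})\le4\eta. \tag{B.4}
$$

On $\mathcal I$, the density $f_t(y)$ is proportional to $\exp\{(ty-y^2/2)/(1-w)\}$. Hence, for $s,t\in J$,

$$
|\log(f_t/f_s)|\le4T|t-s|\le72\sqrt{\eta\ell}\le1.
$$

It follows that $|f_t-f_s|\le8T|t-s|f_s$ and $f_s\le ef_*$. Conditioning on a symmetric interval about zero cannot increase the second moment, so $\int s^2\pi_J'(ds)\le w(1+4\eta\ell)\le2w$. Averaging over $s$ now gives

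$$
|f_t-f_*|\le48T(|t|+\sqrt w)f_*,\qquad t\in J. \tag{B.5}
$$

**Replacing the components.** For $t\in J$ define $M_t$ by

$$
M_t^{-1}=96T(|t|+\sqrt w)+4|a(t)|.
$$

By (B.3), $M_t^{-1}\le C\sqrt\eta\,\ell\le1/2$. Let $\xi_t$ be the variable of Lemma 1 with parameters $M_t$ and $a(t)$, and put

$$
h_t=f_*+\xi_t(f_t-f_*).
$$

This random function integrates to one. It is nonnegative by (B.5), because $|\xi_t|\le2M_t$. We claim that

$$
\int_JE\,h_t^{\otimes j}\,\pi(dt)=\int_Jf_t^{\otimes j}\,\pi(dt),\qquad j=1,2,3. \tag{B.6}
$$

Expand both sides in tensor products of $f_*$ and $f_t-f_*$. Terms with zero, two or three factors $f_t-f_*$ agree, since $E\xi_t^2=E\xi_t^3=1$. Terms with one such factor agree because

$$
\int_J\{1-a(t)\}(f_t-f_*)\,\pi(dt)=\int_J(f_t-f_*)\,\pi'(dt)=0.
$$

Let $p=\min_{t\in J}F_t(\mathcal I)^K$, which is at least $1-2\eta$ by (B.3). Define

$$
P_{x,g}=P_0-p\int_Jf_t^{\otimes K}\,\pi(dt)+p\int_JE\,h_t^{\otimes K}\,\pi(dt).
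$$

Since $F_t^{\otimes K}\ge pf_t^{\otimes K}$ for $t\in J$, this is a probability measure. By (B.6), it has the required marginals.

**Distance to the alternative.** We have $h_t=f_*$ whenever $\xi_t=0$. Thus $P_{x,g}$ dominates $f_*^{\otimes K}$ multiplied by $p\int_J(1-M_t^{-2})\,d\pi$. Using $T^2w=9\eta$, we obtain

$$
\mathrm{TV}(P_{x,g},f_*^{\otimes K})\le(1-p)+\pi(J^c)+\int_JM_t^{-2}\,d\pi
\le C\Big(\eta+\int a^2\,d\pi\Big).
$$

Add (B.4), average over $(x,g)$ using (B.2), and add the probability that $|g|>2\sqrt\ell$. This proves (2.5). ∎

## Appendix C. Size of the tests

### The block contrasts

Under both hypotheses, $\boldsymbol y_0=Z\boldsymbol\beta_0+\sigma_0\boldsymbol g$, where $\boldsymbol g$ is standard normal and independent of the covariates. Replacing $\boldsymbol y_0$ by $\boldsymbol g$ changes neither $\Pi$ nor $\boldsymbol v$. Put

$$
\chi=\boldsymbol v^\top X\boldsymbol g=\|\Pi X\boldsymbol g\|\le\|\boldsymbol g\|.
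$$

The law of $\chi$ depends only on the covariate distribution.

We check that $\Pi X\boldsymbol g\ne\boldsymbol 0$ almost surely, so that (2.6) is well defined and $\chi>0$. Choose linearly independent vectors $\boldsymbol a,\boldsymbol b$ orthogonal to the columns of $(Z,XZ)$. If $\Pi X\boldsymbol g=\boldsymbol 0$, then

$$
(\boldsymbol a^\top\boldsymbol g)(\boldsymbol b^\top X\boldsymbol g)=(\boldsymbol b^\top\boldsymbol g)(\boldsymbol a^\top X\boldsymbol g).
$$

If this were a polynomial identity in $\boldsymbol g$, unique factorization would give $X\boldsymbol a=\lambda\boldsymbol a$ and $X\boldsymbol b=\lambda\boldsymbol b$ for a common $\lambda$. That is impossible when the $x_i$ are distinct. The equation therefore holds with probability zero.

Under $\mathcal H_m$, condition on the covariates and the hub. Any $m$ targets follow a linear regression on $(Z,\boldsymbol y_0)$ with independent, identically distributed normal error vectors. The unit vector $\boldsymbol v$ is orthogonal to the regressors. Hence any $m$ coordinates of $\boldsymbol Y$ are centered and jointly normal, with a covariance matrix that does not depend on the conditioning. The same then holds unconditionally. Different blocks give independent, identically distributed vectors $\boldsymbol Y$.

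### A self-normalization lemma

When $m\ge4$, moments are taken conditionally on the $\hat\tau_k$. For independent copies $\boldsymbol W,\boldsymbol W'$, write

$$
G=\langle\boldsymbol W,\boldsymbol W'\rangle,\qquad\Theta=E\boldsymbol W\boldsymbol W^\top,\qquad s^2=EG^2=\|\Theta\|_F^2.
$$

For any symmetric kernel $h$, counting the pairs of terms that share an index gives

$$
\operatorname{Var}\sum_{i,j}h(\boldsymbol W_i,\boldsymbol W_j')\le n^2Eh^2+2n^3E\big[\{E(h\mid\boldsymbol W)\}^2\big]. \tag{C.1}
$$

Under the null, $E\boldsymbol W=\boldsymbol 0$, and therefore

$$
EU^2=n^2s^2. \tag{C.2}
$$

To control the size, we must bound $ns$ by a multiple of $V+B_m$.

**Lemma 2.** *Suppose that $b>0$ satisfies*

$$
n^2E(|G|-b)_+^2\le b^2. \tag{C.3}
$$

*If $M\ge10$ and $ns>M^2b$, then $\Pr(V<ns/2)\le48/M$.*

*Proof.* Let $O=\{\boldsymbol w:\boldsymbol w^\top\Theta\boldsymbol w>ns^2/M\}$. Since $E\boldsymbol W^\top\Theta\boldsymbol W=s^2$, we have $\Pr(\boldsymbol W\in O)\le M/n$. Put $\Theta_O=E(\boldsymbol W\boldsymbol W^\top;\boldsymbol W\in O)$. By (C.3) and the triangle inequality in $L^2$,

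$$
\|\Theta_O\|_F=\{E(G^2;\boldsymbol W\in O,\boldsymbol W'\in O)\}^{1/2}\le\frac{(M+1)b}{n}\le\frac{2s}M.
$$

Consequently,

$$
E(G^2;\boldsymbol W\in O)=\operatorname{tr}(\Theta\Theta_O)\le\frac{2s^2}{M},\qquad
E(G^2;|G|>2b)\le4E(|G|-b)_+^2\le\frac{4s^2}{M^4}.
$$

Let $h=G^2\mathbf 1\{|G|\le2b,\ \boldsymbol W\notin O,\ \boldsymbol W'\notin O\}$. Then

$$
s^2/2\le Eh\le s^2,\qquad Eh^2\le4b^2s^2,\qquad E(h\mid\boldsymbol W)\le ns^2/M.
$$

The sum $\sum_{i,j}h(\boldsymbol W_i,\boldsymbol W'_j)$ is at most $V^2$ and has mean at least $(ns)^2/2$. By (C.1), its variance is at most $4b^2(ns)^2+2(ns)^4/M\le3(ns)^4/M$. Chebyshev's inequality completes the proof. ∎

In the rest of this appendix $M=50/\gamma$, and $C_M$ denotes constants that depend only on $M$.

### The case $m=1$

Since $|G|\le1$, condition (C.3) holds with $b=1$. By Lemma 2, $ns\le2V+M^2$ with probability at least $1-48/M$. By (C.2), $U\le Mns$ with probability at least $1-M^{-2}$. Any $A\ge M^3$ therefore gives size at most $\gamma$.

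### The cases $m=2,3$

Put $c_{kl}=E\{\operatorname{sign}(Y_k)\operatorname{sign}(Y_l)\}$, so that $s^2=K^{-2}\sum_{k,l}c_{kl}^2$. Define

$$
d=K^{-2}\sum_{k,l}c_{kl}^6,\qquad\Delta=n^2d+1/n,\qquad\Lambda=\log(e+1/\Delta).
$$

Bivariate normality allows a smaller $b$ in (C.3).

**Lemma 3.** *If every pair of coordinates of $\boldsymbol Y$ is centered normal with positive variances, then, for $t\ge1$ and an absolute constant $C$,*

$$
E(|G|-3/t^2)_+^2\le Ce^{2t^2}(s\sqrt d+s^3).
$$

*Proof.* Rescale the coordinates to unit variance, which leaves their signs unchanged. Let $r_{kl}$ be their correlations, and put $\bar r_j=K^{-2}\sum_{k,l}r_{kl}^j$. The identity $c_{kl}=(2/\pi)\arcsin r_{kl}$ and the Cauchy–Schwarz inequality give

$$
\bar r_2\le Cs^2,\qquad\bar r_4\le Cs\sqrt d. \tag{C.4}
$$

We use Mehler's identity: the orthonormal Hermite polynomials satisfy $E\{H_a(Y_k)H_b(Y_l)\}=r_{kl}^a\mathbf 1\{a=b\}$.

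For a standard normal $\zeta$, let $p=\Pr(|\zeta|>t)\ge ce^{-t^2}$, and define

$$
\psi(y)=\frac\lambda p\operatorname{sign}(y)\mathbf 1\{|y|>t\},\qquad
\lambda=\frac{E|\zeta|}{E(|\zeta|\mid|\zeta|>t)}\le\frac1t.
$$

The functions $\psi$ and $\operatorname{sign}$ are odd and have the same first Hermite coefficient. Hence $\operatorname{sign}(y)\operatorname{sign}(y')-\psi(y)\psi(y')$ contains only Hermite terms of total degree at least four. Its $L^2$ norm is at most $2/p$. For $\tilde G=K^{-1}\sum_k\psi(Y_k)\psi(Y_k')$, Mehler's identity gives

$$
E(G-\tilde G)^2\le4\bar r_4/p^2.
$$

Next, $q(y)=p^{-1}\mathbf 1\{|y|>t\}-1$ is even, with mean zero and variance at most $1/p$. Let $S$, $S'$ and $S''$ be the averages over $k$ of $q(Y_k)$, $q(Y_k')$ and $q(Y_k)q(Y_k')$. Then

$$
ES^2\le\bar r_2/p,\qquad E(S'')^2\le\bar r_4/p^2,\qquad|\tilde G|\le t^{-2}(1+S+S'+S'').
$$

On the event $\{S\le1,\ S'\le1\}$, it follows that $(|G|-3/t^2)_+\le|S''|+|G-\tilde G|$.

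For the complementary event, $\|\boldsymbol W\|=1$ gives $E(G^2\mid\boldsymbol Y)=\boldsymbol W^\top\Theta\boldsymbol W\le s$. Thus $E(G^2;S>1)\le s\bar r_2/p$, and likewise for $S'$. Altogether,

$$
E(|G|-3/t^2)_+^2\le10\bar r_4/p^2+2s\bar r_2/p,
$$

and (C.4) finishes the proof. ∎

We now show that

$$
\Pr(ns\le2V+C_M/\Lambda)\ge1-48/M. \tag{C.5}
$$

If $ns>M^2$, this follows from Lemma 2 with $b=1$. Suppose that $ns\le M^2$. When $\Lambda\ge8$, take $t^2=\Lambda/8$ in Lemma 3. Since then $\Delta\le2e^{-\Lambda}$,

$$
n^2E(|G|-24/\Lambda)_+^2\le Ce^{\Lambda/4}\{ns+(ns)^3\}\sqrt\Delta\le CM^6e^{-\Lambda/4}.
$$

So (C.3) holds with $b=24/\Lambda$ once $\Lambda$ exceeds a constant $\Lambda_0(M)\ge8$. For $\Lambda\le\Lambda_0(M)$ it holds with $b=1\le\Lambda_0(M)/\Lambda$. In both cases $b\le C_M/\Lambda$, and either $ns\le M^2b$ or Lemma 2 applies. This proves (C.5).

It remains to replace $\Delta$ by $\hat\Delta$. Each $\hat c_{kl}$ is an average of $n$ independent bounded variables. Hence $\mathcal E=K^{-2}\sum_{k,l}(\hat c_{kl}-c_{kl})^6$ satisfies $E\mathcal E\le Cn^{-3}$, and $n^2\mathcal E\le CM/n$ with probability at least $1-1/M$. On this event, the inequality $(a+b)^6\le32(a^6+b^6)$ shows that $\Delta$ and $\hat\Delta$ agree within a factor $CM$. Also, $\log(e+av)\le(1+\log a)\log(e+v)$ for $a\ge1$ and $v\ge0$. Therefore

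$$
\Pr\big(C_M^{-1}\le\Lambda B_m\le C_M\big)\ge1-1/M. \tag{C.6}
$$

This step does not use the null hypothesis.

By (C.2), (C.5) and (C.6), $U\le M(2V+C_MB_m)$ with probability at least $1-50/M=1-\gamma$.

### The case $m\ge4$

All moments of $\boldsymbol W$ of order at most four agree with those of $\mathcal N(\boldsymbol 0,\Theta)$. Hence

$$
EG^4=3E(\boldsymbol W^\top\Theta\boldsymbol W)^2=3\{(\operatorname{tr}\Theta^2)^2+2\operatorname{tr}\Theta^4\}\le9s^4.
$$

By (C.1), $\operatorname{Var}(V^2)\le27n^3s^4$, so $\Pr(V<ns/2)\le48/n$. If $n\le A$, the test never rejects, because $U\le nV$. If $n>A$, then (C.2) bounds its size by $48/A+4/A^2$.

Taking $A$ large enough for all three cases proves Proposition 3(a). ∎

## Appendix D. Power of the tests

Under (2.3), condition on the covariates and the hub in a block. Then

$$
Y_k/\sigma_k=\alpha_k\chi+\sum_iv_i\sqrt{1-\rho_k(x_i)^2}\,e_{ik}. \tag{D.1}
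$$

The sums in (D.1) are centered and jointly normal, with variances $\omega_k^2\in[1-\bar\rho^2,1]$. By Cauchy–Schwarz, their correlations are at most $|\Gamma_{kl}|$ in absolute value.

Let $\boldsymbol\mu=E\boldsymbol W$, and keep the notation $\Theta$, $s$ and $c_{kl}$ of Appendix C. We first show that

$$
\|\boldsymbol\mu\|^2\ge c\epsilon^2,\qquad s\le C(K_*^{-1/2}+\epsilon^2). \tag{D.2}
$$

For $m\ge4$, the claim is that (D.2) holds with probability at least $1-\gamma/2$ over the six reserved blocks.

*Signs.* The conditional mean of $\operatorname{sign}(Y_k)$ is $2\Phi(\alpha_k\chi/\omega_k)-1$, where $\Phi$ is the standard normal distribution function. It has the sign of $\alpha_k$, and its absolute value lies between $c|\alpha_k|\min(\chi,1)$ and $C|\alpha_k|\chi$. Since $\chi>0$ almost surely, this gives the first inequality. By Mehler's identity and Cauchy–Schwarz, the conditional covariance of two signs is at most $|\Gamma_{kl}|$ in absolute value. Hence $|c_{kl}|\le|\Gamma_{kl}|+C|\alpha_k\alpha_l|$, which gives the second.

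*Rescaled contrasts.* Put $\lambda_k=\sigma_k/\hat\tau_k$. By (D.1),

$$
\mu_k=\frac{\lambda_k\alpha_kE\chi}{\sqrt K},\qquad
|\Theta_{kl}|\le\frac{\lambda_k\lambda_l}{K}\big(|\Gamma_{kl}|+C|\alpha_k\alpha_l|\big),\qquad
E\lambda_k^{-2}\le C.
$$

Given the covariates and the hub, $\lambda_k^{-2}$ is stochastically at least $1-\bar\rho^2$ times a chi-squared variable with six degrees of freedom. Thus $E\lambda_k^4\le C$, and so $Es^2\le C(K_*^{-1}+\epsilon^4)$. Moreover,

$$
\epsilon^4\le\Big(K^{-1}\sum_k\lambda_k^2\alpha_k^2\Big)\Big(K^{-1}\sum_k\lambda_k^{-2}\alpha_k^2\Big),
$$

and the last factor has expectation at most $C\epsilon^2$. Two applications of Markov's inequality give (D.2).

*Rejection.* By (C.1) and $\boldsymbol\mu^\top\Theta\boldsymbol\mu\le s\|\boldsymbol\mu\|^2$,

$$
EU=n^2\|\boldsymbol\mu\|^2,\qquad\operatorname{Var}U\le(ns)^2+2ns\,EU,\qquad EV^2=(ns)^2.
$$

By (D.2),

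$$
\frac{ns}{EU}\le C\left(\frac1{n\epsilon^2\sqrt{K_*}}+\frac1n\right).
$$

This ratio is as small as we wish when $N_0$ and the constant in (2.8) are large. Chebyshev's and Markov's inequalities then give

$$
U-AV\ge EU/2\ge cn^2\epsilon^2 \tag{D.3}
$$

outside a further event of probability at most $\gamma/4$. This proves Proposition 3(b) for $m=1$ and for $m\ge4$.

For $m=2,3$ we have $B_m\le1$, so (D.3) suffices if $\epsilon\ge C_1/N$ for a large constant $C_1$. Otherwise, $d\le s^2$ and (D.2) give $\Delta\le C(N^2/K_*+1/N)$. By (C.6), $B_m\le Cb_m$ outside an event of probability at most $\gamma/50$. Then (D.3) and (2.8) imply rejection. ∎

## Appendix E. Derivation of the detection limits

The upper bounds in Proposition 4 follow from Proposition 3 with $K_*=K$. We need three lower bounds.

*The normal rate.* This is the usual random sign argument (see Baraud, 2002), adapted to (2.3). Take the null under which all genes are independent standard normal variables, independent of the covariates. It belongs to every $\mathcal H_m$. For the alternative, modify $Q_\epsilon$ by drawing the slopes $\alpha_k=\pm\epsilon$ independently and uniformly, with $\epsilon\le1/2$.

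Condition on the covariates and the hub, and write $\rho_i=\epsilon x_i$. Let $L_i^\pm$ be the likelihood ratio of $\mathcal N(\pm\rho_ig_i,1-\rho_i^2)$ to $\mathcal N(0,1)$. Gaussian integration under the null gives

$$
E(L_i^\pm)^2=\frac{\exp\{\rho_i^2g_i^2/(1+\rho_i^2)\}}{\sqrt{1-\rho_i^4}},\qquad
EL_i^+L_i^-=\frac{\exp\{-\rho_i^2g_i^2/(1-\rho_i^2)\}}{\sqrt{1-\rho_i^4}}.
$$

The likelihood ratio $L$ of the mixture therefore satisfies

$$
EL^2\le\Big\{\prod_i(1-\rho_i^4)^{-1/2}\cosh\Big(\sum_i\rho_i^2g_i^2\Big)\Big\}^K.
$$

On the event $\sum_ig_i^2\le8N$, which has probability at least $7/8$, this is at most $\exp(33KN^2\epsilon^4)$. The conditional total variation distance is at most $\frac12(EL^2-1)^{1/2}$. For $\epsilon=c\epsilon_*$ with $c$ small, the unconditional distance is thus at most $1/4$. The average power is then at most $\gamma+1/4<1-\gamma$. Hence $\epsilon_m\ge c\epsilon_*$ for every $m$.

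*The bound for $m=1$.* Apply Proposition 1 to $Q_\epsilon$ with $\epsilon=\delta=r=1/(4N)$. The power is at most $\gamma e^{1/3}<1-\gamma$, so $\epsilon_1\ge1/(4N)$.

*The bound for $m=2,3$.* Apply Proposition 2 with $\eta=c_1/N$, where $c_1=\min\{1/3,\ c_0/4,\ 1/(4C_0)\}$. If $\log K\le\sqrt N$ and $N$ is large, then $\ell=\log(NK/c_1)\le2\sqrt N$, so $\eta\ell^2\le c_0$. For $\epsilon=\eta/\sqrt\ell$,

$$
\mathrm{TV}(P^{\otimes N},Q_\epsilon^{\otimes N})\le NC_0\eta\le1/4.
$$

Again the power is less than $1-\gamma$. Therefore $\epsilon_2\ge\epsilon_3\ge c/\{N\sqrt{\log(NK)}\}$.

This proves (a), (b) and (c). Finally, let $K=\lceil N^\kappa\rceil$. If $\kappa\le2$, then $1/N\le\epsilon_*$. If $\kappa>2$, both logarithms in (b) have order $\log N$, and $\epsilon_*=o\{1/(N\sqrt{\log N})\}$. The table in Section 1 follows. ∎

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

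Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8, 577–606.

Berger, B. (1997). The fourth moment method. *SIAM J. Comput.* 26, 1188–1207.

Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

Boglioni Beaulieu, G., Lafaye de Micheaux, P. and Ouimet, F. (2021). Counterexamples to the classical central limit theorem for triplewise independent random variables having a common arbitrary margin. arXiv:2104.02292.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38, 808–835.

Chi, Z. (2007). Sample size and positive false discovery rate control for multiple testing. *Electron. J. Stat.* 1, 77–118.

Kim, I. and Ramdas, A. (2020). Dimension-agnostic inference using cross U-statistics. arXiv:2011.05068.

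Kim, T. and Nicolae, D. (2021). Dynamic gene coexpression analysis with correlation modeling. arXiv:2104.14695.

Li, K.-C. (2002). Genome-wide coexpression dynamics: theory and application. *Proc. Natl. Acad. Sci. USA* 99, 16875–16880.

Ramdas, A., Isenberg, D., Singh, A. and Wasserman, L. (2016). Minimax lower bounds for linear independence testing. arXiv:1601.06259.

Wang, Y., Oliveira, R. I. and Gouleakis, T. (2026). Mean testing under truncation beyond Gaussian. arXiv:2605.01335.

Zhou, Y.-H. (2017). Set-based differential covariance testing for high-throughput data. arXiv:1712.03817.
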